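\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\title{Strongly Polynomial $O(M\log M)$ Algorithms for Unbalanced and Partial Transportation on a Fixed Roadmap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Treleaven, Bialkowski and Frazzoli showed that two sets of $M$ points on a fixed roadmap can be perfectly matched at minimum total distance in $O(M\log M)$ time. They raised the question of an efficient strongly polynomial algorithm for the transportation problem. We obtain the same optimal bound, deterministically, for points carrying arbitrary real masses whose totals need not agree. Either mass may be removed and inserted at given nonnegative prices, or a prescribed amount of mass is to be moved. The number $m$ of roads enters only through an additive term polynomial in $m$ and $\log M$. The main tool is an exact replacement of a road, with all its points and prices, by seven arcs with convex costs. For the priced problem with polynomially bounded integer data, the additive term is almost linear in $m$. This case includes the original matching problem on such data, where the term was quadratic.
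\end{abstract}

\section{Introduction}

Let $S$ and $T$ be sets of at most $M\ge2$ points each, in a space with metric $d$. Each point $q$ has a mass $\mu_q>0$. Put $w_q=\mu_q$ on $S$ and $w_q=-\mu_q$ on $T$. A \emph{plan} is a list of shipments between points, and shipping an amount $a$ from $p$ to $q$ costs $a\,d(p,q)$. We study two problems.

In the \emph{priced} problem each point also has prices $\alpha_q,\beta_q\in[0,\infty]$. We choose amounts $\out_q,\inn_q\ge0$ to remove and insert at $q$, and a plan in which the net amount leaving $q$ is $w_q+\inn_q-\out_q$. The goal is to minimize the cost of the plan plus $\sum_q(\alpha_q\out_q+\beta_q\inn_q)$. This is the generalized Kantorovich--Rubinstein problem of~\cite{SYK}. Taking all unmentioned prices to be infinite, it contains
\begin{itemize}
\item balanced transportation, and thus bipartite matching;
\item transportation with excess supply, and thus matching of sets of unequal size ($\alpha=0$ on $S$);
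\item many-to-one matching (unit masses, $\alpha=0$ on $T$) and many-to-many matching (also $\beta=0$ on $S$).
\end{itemize}
In the \emph{partial} problem we are given $0\le\tau\le\min\{\mu(S),\mu(T)\}$. We seek a cheapest plan that moves a total mass $\tau$ from $S$ to $T$, with no point $q$ sending or receiving more than $\mu_q$.

\emph{Literature Review}:
On a line or a circle, bipartite matching takes $\Theta(M\log M)$ time~\cite{KL,WPMK}. For a roadmap with $m$ roads and $n$ vertices, Treleaven, Bialkowski and Frazzoli~\cite{TBF} proved the bound
\begin{equation}\label{eq:old}
O\big(M\log M+m(m+n\log n)\log M\big)
\end{equation}
by turning each road into one arc with a convex cost. Their theorem needs unit masses, $|S|=|T|$, and every point matched. Zhai and Ouyang~\cite{ZO} recently used the same reformulation to obtain fast approximations and to analyze random instances.

Fast exact algorithms for unbalanced problems are known on special roadmaps. Excess supply on lines and circles is treated in~\cite{KL,ABKKS}. Uniform prices on a line take $O(M\log M)$ time~\cite{JM}, and general prices on a tree of size $M$ take $O(M\log^2M)$ time~\cite{SYK}. The partial problem with unit masses on a line takes $O(M\log M)$ time~\cite{CT}; see~\cite{A26} for powers of the distance.

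On a general roadmap one can subdivide the roads at the points and solve a flow problem of size $N=M+m$. Orlin's strongly polynomial algorithm~\cite{Orlin} then takes $O(N^2\log^2N)$ time. For integer data there are almost-linear~\cite{vdB} and near-linear~\cite{NL} algorithms, but their overheads multiply $M$. The \emph{balanced} problem is also an $\ell_1$ regression with one variable per independent cycle. Zemel's method~\cite{Zemel} therefore solves it in $O(M\log M)$ time, with a constant exponential in the number of cycles. Neither that method nor the reduction of~\cite{TBF} applies directly to our problems, which have a decision to make at every point.

\emph{Contribution}:
We prove the following two theorems. In both, $d$ is the distance on a connected roadmap with $m$ two-way roads and $n$ vertices, and $N=M+m$. Time counts arithmetic operations and comparisons. The output is an optimal plan with $O(N)$ shipments.

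\begin{theorem}\label{thm:priced}
A feasible instance of the priced problem can be solved deterministically within each of the following bounds.
\begin{enumerate}
\item[(a)] For arbitrary real data, in strongly polynomial time
\[O(M\log M+m^3\log^3N).\]
\item[(b)] For unit masses and real lengths and prices, in time~\eqref{eq:old}.
\item[(c)] If all masses, lengths, coordinates and finite prices are integers at most $U$, in time
\[O(M\log M)+m^{1+o(1)}\log^{O(1)}(NU).\]
\end{enumerate}
In cases (b) and (c) the plan is integral.
\end{theorem}

\begin{theorem}\label{thm:partial}
For arbitrary real data and any one value of $\tau$, the partial problem can be solved deterministically in strongly polynomial time
\[O(M\log M+m^6\log^6N).\]
\end{theorem}

On every fixed roadmap both problems therefore take $O(M\log M)$ time, which matches the lower bound of~\cite{WPMK}. Part (a) answers the question in the discussion section of~\cite{TBF}, without assuming equal total masses. Part (b) contains the theorem of~\cite{TBF} and extends it to unequal sets and to many-to-one and many-to-many matching. For the last two, \cite{TBF} reports only quadratic algorithms even on the circle. Part (c) lowers the dependence on $m$.

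The main new step is the seven-arc replacement of a road (Proposition~\ref{prop:seven}). Several supporting ideas are borrowed. Decomposition into levels is standard for total variation problems~\cite{Hochbaum}, whose link with the flat norm appears in~\cite{MV}. The merging of blocks in Section~\ref{sec:partial} is an $\ell_1$ analogue of the fused lasso path~\cite{FHHT}. The flow algorithm in the appendix adds a median search to the scaling ideas of Orlin~\cite{Orlin} and V\'egh~\cite{Vegh}.

\subsection{Organization}
Section~\ref{sec:line} treats a single segment, and Section~\ref{sec:problem} formulates the problem on a roadmap. Sections~\ref{sec:priced} and~\ref{sec:partial} prove Theorems~\ref{thm:priced} and~\ref{thm:partial}. Section~\ref{sec:discussion} discusses what remains open. The appendix contains the strongly polynomial flow algorithm.

\section{Optimal Transportation on Lines}\label{sec:line}

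Consider a segment with points $q_1,\dots,q_K$ in this order, where $K\ge1$ and ties are broken arbitrarily. Index masses and prices in the same way. The points cut the segment into intervals of lengths $\ell_0,\dots,\ell_K\ge0$. Let $F_i=w_1+\dots+w_i$, with $F_0=0$.

Let $H_i$ be the net mass that crosses interval $i$ in the forward direction. We call $z=F-H$ the \emph{profile}. Conservation at $q_i$ says that $z_i-z_{i-1}=\out_i-\inn_i$. For finite prices, the least cost of a profile is therefore
\[
E(z)=\sum_{i=0}^K\ell_i|F_i-z_i|
+\sum_{i=1}^K\big(\alpha_i(z_i-z_{i-1})^++\beta_i(z_{i-1}-z_i)^+\big).
\]
Mass may cross the ends of the segment, so we need the convex function
\[
f(x,y)=\min\{E(z):z_0=x,\ z_K=y\}.
\]

Write $[\,\cdot\,]$ for an indicator, applied coordinatewise to vectors. For a \emph{level} $\theta\in\R$ and $u\in\{0,1\}^{K+1}$, let $E_\theta(u)$ be $E(u)$ with $F$ replaced by $[F>\theta]$. For $a,b\in\{0,1\}$ put
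\[
g^{ab}(\theta)=\min\{E_\theta(u):u_0=a,\ u_K=b\}.
\]
These are right-continuous step functions that change only at values of $F$. For a range $I$ of indices we also use
\[
W_I(\theta)=\sum_{i\in I}\ell_i\,\big(2[F_i>\theta]-1\big).
\]
It is nonincreasing in $\theta$. Changing $u$ from $0$ to $1$ on $I$ lowers the first sum of $E_\theta$ by $W_I(\theta)$.

\begin{lemma}[Level decomposition]\label{lem:levels}
$f(x,y)=\int_\R g^{[x>\theta][y>\theta]}(\theta)\,d\theta$.
\end{lemma}
\begin{proof}
Term by term, $E(z)=\int E_\theta([z>\theta])\,d\theta$. This proves ``$\ge$''.

Conversely, let $c$ and $c'$ be the least and greatest of $x,y,F_0,\dots,F_K$. The integrand vanishes outside $[c,c')$. Choose minimizers $u^\theta$ for the integrand, piecewise constant in $\theta$, and set
\begin{equation}\label{eq:assemble}
z_i=c+\int_c^{c'}u_i^\theta\,d\theta .
\end{equation}
Then $z_0=x$ and $z_K=y$. Since $F_i=c+\int_c^{c'}[F_i>\theta]\,d\theta$, the triangle inequality gives $E(z)\le\int_c^{c'}E_\theta(u^\theta)\,d\theta$.
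\end{proof}

Put $v^0=\min F-1$ and $v^1=\max F+1$. The \emph{grid} is the sorted set $\{v^0,v^1,F_0,\dots,F_K\}$. A \emph{band} is an interval $[v,v')$ between consecutive grid values. A \emph{reference profile} $z^{ab}$ is a minimizer for $f(v^a,v^b)$ whose entries lie on the grid. We store its entries by their ranks in the grid.

\begin{lemma}\label{lem:reference}
The four reference profiles can be computed in $O(K\log(K+1))$ time. Given them, $O(K)$ time suffices to tabulate the functions $g^{ab}$, or to find a minimizer for any one value $f(x,y)$.
\end{lemma}
\begin{proof}
The first claim is the standard dynamic program for total variation on a chain; see~\cite{KPR}. Let $G_i(t)$ be the least cost of a prefix ending with $z_i=t$. Then
\[
G_i(t)=\ell_i|F_i-t|+\min_s\{G_{i-1}(s)+\alpha_i(t-s)^++\beta_i(s-t)^+\}.
\]
The minimization clips the slopes of $G_{i-1}$ to $[-\beta_i,\alpha_i]$, which deletes breakpoints from the two ends. The first term inserts one breakpoint. So $O(K)$ search tree operations suffice. An optimal $s$ is the projection of $t$ onto an interval whose finite ends are breakpoints. Backtracking therefore stays on the grid.

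By Lemma~\ref{lem:levels}, $E_\theta([z^{ab}>\theta])=g^{ab}(\theta)$ for almost all $\theta\in[v^0,v^1)$. Both sides are constant on bands, so equality holds throughout. The left side is a sum of $2K+1$ weighted indicators of intervals with ends on the grid. One pass of prefix sums tabulates it.

Finally, use $u^\theta=[z^{ab}>\bar\theta]$ in~\eqref{eq:assemble}, where $a=[x>\theta]$, $b=[y>\theta]$, and $\bar\theta$ is the projection of $\theta$ onto $[v^0,\max F]$. Each $u_i^\theta$ has $O(1)$ steps, so each $z_i$ takes constant time.
\end{proof}

\section{Problem Statement}\label{sec:problem}

\subsection{Notation}
An arc $e$ runs from $e^-$ to $e^+$. A \emph{convex cost flow problem} has a directed multigraph, vertex supplies that sum to zero, and a convex piecewise linear cost $\varphi_e:\R\to\R$ on each arc. It asks for a flow $X$ of least cost $\sum_e\varphi_e(X_e)$ whose net outflow at each vertex equals the supply. Flows may be negative. Each cost is stored as sorted arrays of breakpoints and slopes. We allow listed breakpoints at which the slope does not change.

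\subsection{Roadmaps}
As in~\cite{TBF}, a roadmap is a connected multigraph, possibly with loops, whose edges are segments called roads. Each road has positive length and an arbitrary orientation. A point is given by its road and its coordinate there, and $d$ is shortest path distance. Let $L$ be the total length.

We put a point of mass zero and infinite prices on each empty road. We then replace every infinite price by $\Omega=1+L+p$, where $p$ is the largest finite price, or zero if there is none. This does not change the optima of a feasible instance. To see this, regard removal and insertion as arcs to and from one extra vertex, the \emph{hub}. Suppose a flow uses an arc of price $\Omega$. Its difference with a flow that uses none contains a simple cycle that unloads this arc and loads no arc of price $\Omega$. The cycle meets the hub once, so its unit cost is at most $-\Omega+p+L<0$.

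\subsection{Objective}
Apply Section~\ref{sec:line} to each road $r$. Write $f_r$ for its function $f$ and $b_r$ for its surplus $F_K$. A profile with ends $x_r,y_r$ delivers $x_r$ to the vertex $r^-$ and $b_r-y_r$ to the vertex $r^+$. Minimum cost flows on the roadmap are thus described by the following problem.

\begin{problem}\label{prob:roads}
Minimize $\sum_rf_r(x_r,y_r)$ subject to
\[
\sum_{r:\,r^-=v}x_r+\sum_{r:\,r^+=v}(b_r-y_r)=0\qquad\text{for every vertex }v.
\]
\end{problem}

The minimum is attained, since this is a feasible linear program with nonnegative objective. Routing a plan along shortest paths shows that the minimum is at most the optimum of the priced problem. Lemma~\ref{lem:plan} gives the converse.

\section{Optimal Priced Transportation on a Roadmap}\label{sec:priced}

\subsection{Cost Characterization}

Fix a road. The interaction between its two ends is measured by
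\[
\gamma=g^{01}+g^{10}-g^{00}-g^{11}.
\]
Put $p^b=g^{1b}-g^{0b}$ and $s^a=g^{a1}-g^{a0}$, so that $\gamma=p^0-p^1=s^0-s^1$.

By Lemma~\ref{lem:levels}, the right derivative of $f$ in $x$ is $p^{[y>x]}(x)$. Since $f$ is convex, taking $y$ very small or very large shows that $p^0$ and $p^1$ are nondecreasing. The same holds for $s^0$ and $s^1$. The lemma also gives
\begin{equation}\label{eq:split}
f(x,y)=P(x)+Q(y)+\int_{[x,y]}\gamma ,
\end{equation}
where $P$ and $Q$ are suitable antiderivatives of $p^0$ and $s^1$. Here and below, $[x,y]$ is empty if $x>y$.

\begin{lemma}[One peak]\label{lem:peak}
We have $\gamma=\max\{0,\Gamma\}$, where $\Gamma=\min_{1\le i,j\le K}\Gamma_{ij}$ and
\[
\Gamma_{ij}=\begin{cases}
\alpha_i+\beta_j-W_{[i,j)},& i\le j,\\
\alpha_i+\beta_j+W_{[j,i)},& i>j.
\end{cases}
\]
Consequently, if $\theta^*$ maximizes $\gamma$, then $\gamma$ is nondecreasing on $(-\infty,\theta^*]$ and nonincreasing on $[\theta^*,\infty)$.
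\end{lemma}
\begin{proof}
Fix $\theta$. Because the prices are nonnegative,
\begin{equation}\label{eq:submod}
E_\theta(u\wedge u')+E_\theta(u\vee u')\le E_\theta(u)+E_\theta(u').
\end{equation}
Applied to minimizers for $g^{01}$ and $g^{10}$, this gives $\gamma\ge0$. Next, let $u$ have a single jump, upward at $q_i$, and let $u'$ have a single jump, downward at $q_j$. Direct calculation gives
\begin{equation}\label{eq:single}
E_\theta(u)+E_\theta(u')-E_\theta(\mathbf 0)-E_\theta(\mathbf 1)=\Gamma_{ij}.
\end{equation}

Suppose $\gamma>0$. By~\eqref{eq:submod} there are minimizers $u\le u'$ for $g^{00}$ and $g^{11}$. If they agreed at some index, exchanging their tails there would give $\gamma\le0$. Hence $u=\mathbf 0$ and $u'=\mathbf 1$, and~\eqref{eq:single} gives $\Gamma\ge\gamma>0$.

Suppose $\Gamma>0$. If a sequence has two consecutive jumps, upward at $q_i$ and downward at $q_j$ in either order, then flipping the entries between them lowers its cost by $\Gamma_{ij}>0$. So every minimizer has at most one jump, and~\eqref{eq:single} gives $\gamma=\Gamma$. This proves the formula.

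Each $\Gamma_{ij}$ is monotone in $\theta$. The superlevel sets of $\Gamma$, and hence those of $\gamma$, are therefore intervals.
\end{proof}

\begin{prop}[Seven arcs]\label{prop:seven}
Let $\gamma^*=\max\gamma$. There are convex piecewise linear functions $A,B,C,D$, with breakpoints among $F_0,\dots,F_K$, such that
\begin{align*}
f(x,y)=\min_{\xi,\eta\in\R}\Big\{&A(x)+B(\xi)+C(\eta)+D(y)\\
&+\gamma^*\big((x-\xi)^++(\eta-\xi)^++(\eta-y)^+\big)\Big\}.
\end{align*}
The minimum is attained with $\xi$ and $\eta$ between $x$ and $y$. The four functions can be computed from the tables of $g^{ab}$ in $O(K)$ time.
\end{prop}
\begin{proof}
Let $\theta^*$ maximize $\gamma$, and define
\[
\gamma^\uparrow(\theta)=\gamma(\min\{\theta,\theta^*\}),\qquad
\gamma^\downarrow(\theta)=\gamma(\max\{\theta,\theta^*\}).
\]
Choose $B$ and $C$ with $B'=\gamma^\uparrow$ and $C'=-\gamma^\downarrow$. Both are convex by Lemma~\ref{lem:peak}. Put $A=P-B$ and $D=Q-C$. Their right derivatives are
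\[
A'=\begin{cases}p^1,&\theta\le\theta^*,\\ p^0-\gamma^*,&\theta\ge\theta^*,\end{cases}
\qquad
D'=\begin{cases}s^1+\gamma^*,&\theta\le\theta^*,\\ s^0,&\theta\ge\theta^*.\end{cases}
\]
In each case both branches are nondecreasing and they agree at $\theta^*$. So $A$ and $D$ are convex too.

The expression to be minimized equals $P(x)+Q(y)$ plus
\[
\Big(\int_x^\xi\gamma^\uparrow+\gamma^*(x-\xi)^+\Big)
+\gamma^*(\eta-\xi)^+
+\Big(\int_\eta^y\gamma^\downarrow+\gamma^*(\eta-y)^+\Big).
\]
Both $\gamma^\uparrow$ and $\gamma^\downarrow$ lie between $\gamma$ and $\gamma^*$. The three terms are therefore at least the integrals of $\gamma$ over $[x,\xi]$, $[\xi,\eta]$ and $[\eta,y]$. These intervals cover $[x,y]$, so by~\eqref{eq:split} the expression is at least $f(x,y)$.

If $x\ge y$, equality holds at $\xi=x$, $\eta=y$. If $x<y$, it holds when $\xi=\eta$ is the projection of $\theta^*$ onto $[x,y]$.
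\end{proof}

\subsection{Reduction to a Convex Cost Flow}

Replace each road $r$ by a path through three new vertices,
\[
r^+\xrightarrow{\;y\;}r_3\xrightarrow{\;\eta\;}r_2\xrightarrow{\;\xi\;}r_1\xrightarrow{\;x\;}r^- ,
\]
whose arcs have costs $D,C,B,A$ in this order. With $h$ a hub common to all roads, add arcs $r_3\to h$, $h\to r_2$ and $r_1\to h$, each with cost $t\mapsto\gamma^*(-t)^+$. Add $b_r$ to the supply of $r^+$ and subtract it from the supply of $h$.

\begin{problem}\label{prob:flow}
Find a minimum convex cost flow in this network of $7m$ arcs.
\end{problem}

Conservation at $r_3,r_2,r_1$ forces the three hub arcs to carry $y-\eta$, $\xi-\eta$ and $\xi-x$. Conservation at the roadmap vertices is the constraint of Problem~\ref{prob:roads}, and conservation at $h$ then follows. By Proposition~\ref{prop:seven}, the two problems are equivalent.

We will need a bound on the flows. Let $\mu=\mu(S)+\mu(T)$. Since lengths and prices are nonnegative, some optimal flow on the roadmap has no cycles, even through the hub, and so has $|H_i|\le\mu$ everywhere. Hence Problem~\ref{prob:flow} has an optimum with entries in $[-4\mu,4\mu]$. If the masses are integers, so are the supplies and breakpoints, and this optimum can be taken integral.

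\subsubsection{Solving Problem~\ref{prob:flow}}\label{sec:solve}

\emph{Real data.} We use the following result, proved in the appendix.

\begin{prop}\label{prop:solver}
Consider a connected convex cost flow problem with $O(m)$ arcs and $O(N)$ breakpoints per arc, where $N\ge m+2$. Suppose it has an optimum. Given the arrays of breakpoints and slopes, an optimum can be found in $O(m^3\log^3N)$ time. Slopes are only added, subtracted and compared, and they affect the computed flows only through the outcomes of comparisons.
\end{prop}

\emph{Unit masses.} Here we follow~\cite{TBF}. The breakpoints of each cost are consecutive integers, so a cost can be evaluated in constant time. Split each arc into two opposite arcs of capacity $4\mu=O(M)$. Capacity scaling~\cite[Sec.~14.5]{AMO} then finds an integral optimum with $O(m\log M)$ shortest path computations on nonnegative lengths.

In each computation, eliminate the three inner vertices of every road in constant time per road, keeping the start vertex if it is one of them. Run Dijkstra's algorithm~\cite{FT} on the remaining $O(n)$ vertices, and then fill in the inner distances. This takes $O(m+n\log n)$ time.

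\emph{Integer data.} We use a simple form of iterative refinement, an idea applied to $\ell_p$ objectives in~\cite{AKPS}.

\begin{lemma}\label{lem:refine}
Under the assumptions of Theorem~\ref{thm:priced}(c), an integral optimum of Problem~\ref{prob:flow} can be found by solving $O(\log(NU))$ linear minimum cost flow problems. Each has $O(m\log(NU))$ arcs and integer data bounded by $(NU)^{O(1)}$. The remaining work is $m\log^{O(1)}(NU)$.
\end{lemma}
\begin{proof}
All slopes and breakpoints are integers bounded by $(NU)^{O(1)}$. Start from the feasible flow with $x=\xi=\eta=0$ and $y=b_r$ on each road. Its cost exceeds the optimum by an integer of size $(NU)^{O(1)}$.

Given an integral feasible flow $X$, put $\bar\varphi_e(t)=\varphi_e(X_e+t)-\varphi_e(X_e)$. Let $2^j$ be the least power of two that is at least $\|X\|_\infty+4\mu$. Let $\psi_e$ interpolate $\bar\varphi_e$ linearly at $0,\pm1,\pm2,\pm4,\dots,\pm2^j$. Then $\psi_e$ is convex and $\psi_e\ge\bar\varphi_e$ on $[-2^j,2^j]$. For an integer $t$ in this range with $2^i\le t<2^{i+1}$, convexity gives
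\[
\psi_e(t/2)\le\frac t2\cdot\frac{\bar\varphi_e(2^i)}{2^i}\le\frac12\,\bar\varphi_e(t).
\]
The inequality between the outer terms holds for $t\le0$ by symmetry.

Find an integral circulation minimizing $\sum_e\psi_e$, using one arc per linear piece, and add it to $X$. Let $X^*$ be an integral optimum with entries in $[-4\mu,4\mu]$. Comparison with the circulation $(X^*-X)/2$ shows that the gap to the optimum is at least halved. The gap is an integer, so it vanishes after $O(\log(NU))$ rounds. The quantity $\|X\|_\infty+4\mu$ at most triples in a round, so all numbers remain bounded by $(NU)^{O(1)}$. Each value of $\varphi_e$ takes one binary search.
\end{proof}

A linear minimum cost flow problem with $k$ arcs and integer data at most $Z$ can be solved deterministically in $k^{1+o(1)}\log^2Z$ time~\cite{vdB}. So Problem~\ref{prob:flow} takes $m^{1+o(1)}\log^{O(1)}(NU)$ time. The recent preprint~\cite[Theorem~2.1]{NL} gives expected time $k\log^{O(1)}(kZ)$ for the linear problem. Using it instead, our bound becomes $m\log^{O(1)}(NU)$ in expectation.

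\subsection{Obtaining an Optimal Plan}

The next lemma adapts the sweep of~\cite{TBF} to real masses.

\begin{lemma}\label{lem:plan}
An optimal flow $(H,\out,\inn)$ on the roadmap can be converted in $O(N\log N)$ time into $O(N)$ shipments of total cost at most $\sum\ell_i|H_i|$. Each shipment starts at a supply or an insertion, and ends at a demand or a removal. An integral flow gives integral shipments.
\end{lemma}
\begin{proof}
Direct each interval with $H_i\ne0$ along its flow. A directed cycle would consist of whole roads, so reducing the flow on it would lower the cost. Hence we can visit the points and vertices in topological order.

Each interval will carry a list of parcels, each with an origin and an amount. At a point or vertex, concatenate the incoming lists. Append one parcel for its supply and one for its insertion, if present. Then split the list into portions for its demand, its removal, and its outgoing intervals. Conservation makes the totals agree.

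There are $O(N)$ splits and each cuts at most one parcel, so there are $O(N)$ parcels. Balanced trees with subtree sums perform each split or concatenation in $O(\log N)$ time. The distances traveled, weighted by amount, sum to $\sum\ell_i|H_i|$. Each parcel travels at least the distance between its two ends.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:priced}]
Sort the points on each road and build Problem~\ref{prob:flow} by Lemma~\ref{lem:reference} and Proposition~\ref{prop:seven}. Solve it by the appropriate method of Section~\ref{sec:solve}. Recover the profiles from $(x_r,y_r)$ by Lemma~\ref{lem:reference}, and the plan by Lemma~\ref{lem:plan}. All steps other than solving the flow problem take $O(N\log N)=O(M\log M+m\log m)$ time. This gives the three bounds. If the masses and all $x_r,y_r$ are integers, then so is~\eqref{eq:assemble}, and the plan is integral.

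In case (a), slopes and potentials are integer combinations of lengths and prices. Flows are rational combinations of masses and the constant $1$. All coefficients have polynomial bit length. So on rational input the numbers have polynomial size, and the algorithm is strongly polynomial.
\end{proof}

\section{Optimal Partial Transportation on a Roadmap}\label{sec:partial}

Give every point, including those of mass zero, the prices $\alpha=\beta=\lambda$. The cost of a flow is then $\sum\ell_i|H_i|$ plus $\lambda$ times its \emph{traffic} $\sum_q(\out_q+\inn_q)$. Put $J=\mu(S)+\mu(T)-2\tau$.

\begin{lemma}\label{lem:lagrange}
A flow that has traffic $J$ and is optimal for some $\lambda\ge0$ yields an optimal partial plan in $O(N\log N)$ time.
\end{lemma}
\begin{proof}
Any partial plan gives a flow of traffic $J$, by removing unused supply and inserting mass at unmet demand. So for the given flow, $\sum\ell_i|H_i|$ is at most the partial optimum.

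Removals minus insertions equal $\mu(S)-\mu(T)$, so the removals total $\mu(S)-\tau$. In the plan of Lemma~\ref{lem:plan}, at least $\tau$ units of supply must therefore end at demands. Keep exactly $\tau$ of them.
\end{proof}

We will search for a suitable $\lambda$. Computing the reference profiles afresh at each trial price would cost an extra logarithm, so we first preprocess them for all prices.

\subsection{Reference Profiles at All Prices}

\begin{lemma}\label{lem:path}
Fix a road and $a,b\in\{0,1\}$. In $O(K\log(K+1))$ time one can compute at most $K$ \emph{merge prices} and a data structure with the following properties.
\begin{enumerate}
\item[(i)] Given $\lambda\ge0$, it returns a reference profile $z^{ab}$ for $\lambda$ in $O(K)$ time.
\item[(ii)] Given an open interval without merge prices, it lists in $O(K)$ time a set of $O(K)$ prices that includes every price in the interval at which the returned profile changes.
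\end{enumerate}
\end{lemma}
\begin{proof}
A \emph{block} of a profile is a maximal range of indices on which it is constant. A block containing neither $0$ nor $K$ is a \emph{peak} if both neighboring blocks are lower, and a \emph{valley} if both are higher.

\emph{Optimality criterion.}
A profile is optimal for its end values if and only if $E$ has nonnegative derivative in every direction $\pm\mathbf 1_I$, where $I$ is a range within one block that avoids $0$ and $K$. Indeed, the jump terms between different blocks are locally linear, so a directional derivative is a sum over blocks. Within a block, slice the positive and negative parts of the direction into level sets. This expresses the derivative as a nonnegative combination of derivatives in directions $\pm\mathbf 1_I$. Convexity of $E$ finishes the argument.

In such a derivative, each end of $I$ contributes $\pm\lambda$, and an end interior to the block contributes $+\lambda$. So the derivative is nondecreasing in $\lambda$, except when we lower a whole peak or raise a whole valley.

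\emph{A slow process.}
At $\lambda=0$, the profile equal to $F$ away from its two fixed ends is optimal. A \emph{move} lowers a peak, or raises a valley, across one band. Moving a block $I$ across the band of $\theta$ changes $E$ at the constant rate $W_I(\theta)-2\lambda$ for a peak, and $-W_I(\theta)-2\lambda$ for a valley. Call $\pm W_I(\theta)/2$, respectively, the \emph{price} of the move.

Suppose the profile is optimal at $\lambda$, and let $\lambda'$ be the least price of an available move. By the criterion, $\lambda'\ge\lambda$ and the profile is optimal on all of $[\lambda,\lambda']$. At $\lambda'$ the move costs nothing, so the profile remains optimal after it. Make the move, merge neighbors whose values now agree into a new block, and repeat. Each move reduces the total variation of a profile on a finite grid, so the process ends. The profile reached after all moves of price at most $\lambda$ is optimal at $\lambda$.

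A block keeps its type for as long as it exists, and the prices of its successive moves do not decrease. To break ties, give each move the lexicographic key
\[
(\text{price},\ \text{rank of its block in order of creation},\ \text{rank among that block's moves}).
\]
A new block has the largest rank so far, and its first price is at least the current one. So moves occur in increasing order of keys, and we may treat keys as times.

\emph{Simulating only the merges.}
Let $I$ and $I'$ be adjacent blocks, with $I$ the higher. For a band $\theta$, let $t(\theta)$ be the time at which $I$, if it survives, ceases to be above that band. It is $-\infty$ if $I$ was created below the band. Otherwise it is the key of the corresponding move if $I$ is a peak, and $+\infty$ if not. Define $t'(\theta)$ symmetrically, as the time at which $I'$ ceases to be below the band. If both blocks survive, they meet at time
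\[
\max_\theta\min\{t(\theta),t'(\theta)\}.
\]
When this time is finite, the move attaining it determines their common value. Since $t$ is nonincreasing and $t'$ is nondecreasing, a binary search over the bands finds the maximum.

To make each step of this search take constant time, use a weighted wavelet tree~\cite{GGV}. This is a balanced tree whose leaves are the grid values, so that its internal nodes correspond to the bands. Each node lists, in increasing order, the indices $i$ with $F_i$ in its subtree. It stores prefix sums of their lengths $\ell_i$, and prefix counts of those that belong to the left child. The tree is built in $O(K\log(K+1))$ time. While descending, we can update in constant time the position of a range $I$ in the current list and the total length of its indices lying to the left of the current subtree. This gives $W_I$ at the current band. So a meeting time takes $O(\log(K+1))$ time.

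Keep the meeting times of adjacent blocks in a heap, and process the earliest. If one move closes the gaps on both sides, merge all three blocks. There are at most $K$ merges, and each changes $O(1)$ heap entries. For each of the $O(K)$ blocks ever formed, record its range, type, initial value, and prices of creation and disappearance.

\emph{Queries.}
Scan the records to find the blocks that exist after all moves of price at most $\lambda$. A peak $I$ has crossed exactly those bands below its initial value with $W_I\le2\lambda$. A valley has crossed exactly those above its initial value with $-W_I\le2\lambda$. Other blocks have not moved. The function $W_I$ changes only at the values $F_i$ with $i\in I$. So one pass through the indices in sorted order of $F$, with one accumulator per block, finds all values and their ranks. This proves (i).

In (ii) the blocks are fixed, and a block $I$ has at most $|I|+1$ distinct move prices. The same pass lists them.
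\end{proof}

\subsection{Finding the Price}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
We maintain prices $\lambda^-<\lambda^+$ and flows $X^-,X^+$ that are optimal at these prices. The traffic of $X^-$ is at least $J$, and that of $X^+$ is at most $J$.

Initially $\lambda^-=0$, and $X^-$ removes every supply and meets every demand by insertion. Take $\lambda^+=L$ and compute $X^+$ by Theorem~\ref{thm:priced}(a). This flow cannot both remove and insert mass, because shipping between the two places would cost at most $L$ per unit and save $2L$. So its traffic is $|\mu(S)-\mu(T)|\le J$.

To \emph{test} a price in $(\lambda^-,\lambda^+)$, compute an optimal flow and its traffic. Then replace the lower or the upper end so as to keep the invariant. Write $Z=m^3\log^3N$.

\emph{Fixing the reference profiles.}
Apply Lemma~\ref{lem:path} four times to each road. By its part (i), Lemma~\ref{lem:reference}, and Propositions~\ref{prop:seven} and~\ref{prop:solver}, a test now takes $O(N+Z)$ time. Sort the $O(N)$ merge prices and run a binary search, until none lies in $(\lambda^-,\lambda^+)$. Do the same with the $O(N)$ prices given by part (ii). This takes $O((N+Z)\log N)$ time. All reference profiles are now constant on $(\lambda^-,\lambda^+)$.

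\emph{Making the slopes affine.}
On this interval, every entry in the tables of $g^{ab}$ is affine in $\lambda$. We compute all their coefficients in $O(N)$ time.

On each road, choose $\theta^*$ to maximize $\gamma$ at $\lambda^+$. It then maximizes $\gamma$ at every smaller price too, because $\gamma=\max\{0,\Gamma\}$ and $\Gamma-2\lambda$ does not depend on $\lambda$. With this choice, Problem~\ref{prob:flow} has fixed breakpoints and slopes affine in $\lambda$.

For fixed $x,y$, the profile~\eqref{eq:assemble} is the same throughout the interval, and its cost is $f_r(x,y)$. Its traffic is therefore the coefficient of $\lambda$ in $f_r(x,y)$. After we store prefix integrals of the tables, Lemma~\ref{lem:levels} gives this coefficient in $O(\log N)$ time. A test now takes only $O(Z)$ time: we evaluate slopes on demand and store just the values $(x_r,y_r)$.

\emph{Parametric search.}
Following Megiddo~\cite{Megiddo}, run the algorithm of Proposition~\ref{prop:solver} with $\lambda$ as an unknown. Each comparison that involves slopes asks for the sign of an affine function of $\lambda$. If this sign changes inside $(\lambda^-,\lambda^+)$, test the root. The sign is then constant on the remaining open interval, and the run continues. There are $O(Z)$ tests, which take $O(Z^2)$ time in total.

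The output gives one flow $X$ that is optimal at every price in the final open interval. By continuity it is optimal at both ends. If its traffic is at least $J$, a convex combination of $X$ and $X^+$ has traffic $J$ and is optimal at $\lambda^+$. Otherwise use $X^-$ and $\lambda^-$. Expand the two flows by Lemma~\ref{lem:reference}, combine their vectors $(H,\out,\inn)$, and apply Lemma~\ref{lem:lagrange}.

The total time is $O(N\log N+Z^2)$, as claimed. Every tested price is a rational combination of lengths with coefficients of polynomial bit length, so the algorithm is strongly polynomial.
\end{proof}

\section{Discussion}\label{sec:discussion}

When mass can be removed and inserted, the flows at the two ends of a road no longer determine each other, and no single arc can represent the road. Lemma~\ref{lem:peak} shows that their interaction has one peak. This is why a constant number of arcs still suffices, and why any faster convex cost flow algorithm will carry over to the priced problem.

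Two limits remain. For real masses the additive terms are larger than the one in~\eqref{eq:old}, and we do not know whether this is necessary. Also, the level decomposition uses the fact that the amounts $\out_q$ and $\inn_q$ have no upper bounds. Arbitrary capacities on them are not covered by our proofs.

\appendix
\section{A Strongly Polynomial Scaling Algorithm}

We prove Proposition~\ref{prop:solver}. In this appendix $m$ is the number of arcs, so there are at most $m+1$ vertices.

For any vector $X$ of arc flows, the \emph{excess} of a vertex is its supply minus its net outflow. Let $\iota(X)$ be the sum of the positive excesses. Changing one arc flow by $t$ changes $\iota$ by at most $|t|$.

For a vertex potential $\pi$, write $\pi_e=\pi(e^+)-\pi(e^-)$. Call $X$ and $\pi$ \emph{compatible} if $\pi_e\in\partial\varphi_e(X_e)$ for every arc. By linear programming duality, a feasible flow is optimal exactly when it has a compatible potential. All optimal flows have the same compatible potentials, which we call optimal. We write $\partial\varphi_e(c\pm\delta)$ for the union of the subdifferentials over $[c-\delta,c+\delta]$. This is an interval whose ends are two slopes, found by binary search.

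\begin{lemma}[Proximity]\label{lem:prox}
If $X$ and $\pi$ are compatible, then some optimal flow $X^*$ satisfies $\|X^*-X\|_\infty\le\iota(X)$.
\end{lemma}
\begin{proof}
Write $\varphi$ for the total cost and let $Y$ be optimal. Decompose $Y-X$, without cancellation on any arc, into paths of total value $\iota(X)$ and a circulation $R$. Compatibility gives $\varphi(X+R)\ge\varphi(X)$. Convexity on each arc gives $\varphi(Y-R)+\varphi(X+R)\le\varphi(Y)+\varphi(X)$. So $X^*=Y-R$ is optimal.
\end{proof}

\begin{lemma}[Halving]\label{lem:half}
From a compatible pair $X,\pi$, one can compute in $O(m^2\log N)$ time a compatible pair $X',\pi'$ with $\iota(X')\le\iota(X)/2$.
\end{lemma}
\begin{proof}
Assume $\iota(X)>0$ and put $\delta=\iota(X)/(6m)$. We maintain $\pi_e\in\partial\varphi_e(X_e\pm\delta)$. Give arc $e$ a forward length equal to the upper end of this interval, and a backward length equal to minus the lower end. The invariant says that all reduced lengths are nonnegative.

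While some vertex has excess at least $\delta$ and another has excess at most $-\delta$, run Dijkstra's algorithm from the first. Replace $\pi$ by the unreduced distances, and send $\delta$ units along a shortest path to the second. On each arc of the path, $\pi_e$ is a subgradient at the new flow value. So the invariant persists.

Each step lowers $\iota$ by $\delta$. Hence there are at most $6m$ steps, each taking $O(m\log N)$ time. At the end $\iota\le(m+1)\delta$, because the excesses sum to zero. Finally, move each $X_e$ to the nearest value compatible with $\pi$. This changes it by at most $\delta$, and leaves $\iota\le(2m+1)\delta\le3m\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:solver}]
The algorithm works in rounds. Each round but the last deletes at least half of the listed breakpoints of one arc, and preserves the set of optimal potentials.

Call an arc \emph{active} if its list is not empty, and let $c_e$ be its median breakpoint. Inactive arcs have linear costs, and for them we put $c_e=0$. A round has four steps.

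\emph{1. Choose a scale.}
Contract the inactive arcs, and let $\Delta_1$ be $1/m$ times the value of $\iota(c)$ in the contracted network. Let $\Delta_2$ be the least $\delta\ge0$ for which some potential $\pi$ satisfies
\[
\pi_e\in\partial\varphi_e(c_e\pm\delta)\qquad\text{for all }e.
\]
It exists because an optimal potential exists. It is either zero or the distance from some $c_e$ to a breakpoint of $e$.

These candidates form $2m$ implicit sorted lists. We can test a candidate by the Bellman--Ford algorithm in $O(m^2)$ time. Testing the median of the lists' medians, weighted by list size, eliminates a constant fraction of the candidates. So we find $\Delta_2$ and a corresponding $\pi$ in $O(m^2\log N)$ time.

Put $\Delta=\max\{\Delta_1,\Delta_2\}$. Every optimal flow $X^*$ is feasible and has a compatible potential. Therefore
\begin{equation}\label{eq:far}
\max_{e\text{ active}}|X^*_e-c_e|\ge\Delta .
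\end{equation}
If no arc is active, then $\Delta=0$.

\emph{2. Initialize.}
On each active arc, let $X_e$ be the value nearest to $c_e$ that is compatible with $\pi$. It is within $\Delta_2$ of $c_e$. On inactive arcs every value is compatible. Use a spanning forest of them to collect the excess of each of their components at one vertex. Then $\iota(X)\le m\Delta_1+m\Delta_2\le2m\Delta$. If $\Delta=0$, then $\pi$ is optimal and the rounds end.

\emph{3. Refine.}
Apply Lemma~\ref{lem:half} $O(\log(m+1))$ times, until $\iota(X)\le\Delta/3$. By Lemma~\ref{lem:prox}, some optimal $X^*$ is within $\Delta/3$ of $X$. Let $e$ be the active arc maximizing $|X_e-c_e|$. By~\eqref{eq:far} this maximum is at least $2\Delta/3$. Hence $X_e^*$ lies strictly on the same side of $c_e$ as $X_e$.

\emph{4. Delete.}
Suppose $X_e>c_e$; the other case is symmetric. Delete the breakpoints of $e$ that are at most $c_e$, and extend the linear piece to the right of $c_e$ leftward to $-\infty$. This only moves an array pointer. The cost is unchanged near $X^*$, so $X^*$ has the same compatible potentials as before. Thus it is still optimal, and the set of optimal potentials is unchanged.

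There are $O(m\log N)$ rounds, each taking $O(m^2\log^2N)$ time. The final potential is optimal for the original costs. On each arc, the flow values compatible with it form an interval, which we find by binary search among the original slopes. One maximum flow computation, in $O(m^3)$ time, finds a feasible flow within these intervals. That flow is optimal.

Slopes enter only the shortest path computations and the binary searches, so they are used as the proposition states. Every round starts again from breakpoints and supplies, and it makes only $O(\log(m+1))$ successive divisions by integers of size $O(m)$. So all coefficients have polynomial bit length.
\end{proof}

\end{document}
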